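\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vw}{\mathsf{w}}
\newcommand{\vq}{\mathsf{q}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{The Limits of Multiple Robustness for\\Off-Policy Evaluation in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly robust off-policy evaluation in a Markov decision process with $H$ stages uses $2H$ nuisance functions: a marginalized density ratio and a $q$-function at every stage. We determine which of them can be allowed to be wrong. With a known behavior policy, for every family of stage-by-stage patterns of correct specification, the minimax mean squared error is $\min\{1,C^m/n\}$ up to polynomial factors in $H$. Here $C$ bounds the one-step density ratios and $m$ is an explicit bottleneck length in a graph. In particular, robustness to having just one correct nuisance at each stage, which has been stated for double reinforcement learning (DRL), fails for DRL and costs every estimator a factor $C^{\lceil H/2\rceil}$. Yet one correct ratio and one correct $q$-function in every $g$ consecutive stages, at unknown positions, cost only $C^{2g-1}$. With an unknown behavior policy, each family admits either $\sqrt n$-consistent estimation or no uniformly consistent estimation, and no doubly robust estimator tolerates a pattern that DRL does not.

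\vspace{\baselineskip}\noindent\textbf{Keywords}: Off-policy evaluation, Markov decision processes, Multiple robustness, Minimax lower bounds
\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), we use trajectories logged under a behavior policy to estimate the value of a target policy. Importance sampling solves this problem with a variance that can be exponential in the horizon. In a Markov decision process (MDP), this curse of horizon can be avoided by using marginalized density ratios $\mu_t$ and $q$-functions $q_t$ \citep{liu,xie}. The double reinforcement learning (DRL) estimator of \citet{ku} combines the two. It is efficient when both are estimated well, and it is consistent when all the $\mu_t$ or all the $q_t$ are estimated consistently.

Over a long horizon, it is optimistic to expect either model to be right at every stage. The double-robustness theorem and corollary in \citet[Section~3.2]{ku} are stated under a much weaker hypothesis: \emph{for each $t$}, either $\mu_t$ or $q_t$ is correctly specified. We call this stagewise double robustness. Their proof treats the two cases in which the same component is right throughout, and the mixed cases turn out to fail (Remark~\ref{rem:counter}). This raises the question of whether another estimator has the stagewise property and, more generally, how far the robustness of DRL can be improved.

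\begin{table}[t]
\centering\small
\begin{tabular}{lcc}\toprule
What is assumed correct & Known $\pi^b$: exponent $m$ & Unknown $\pi^b$\\\midrule
All $\mu_t$, or all $q_t$ & $1$ & $\sqrt n$ rate\\
For each $t$: $\mu_t$, or both $q_t$ and $q_{t+1}$ & $1$ & $\sqrt n$ rate\\
For each $t$: $\mu_t$ or $q_t$ & $\lceil H/2\rceil$ & impossible\\
Some $\mu_t$ and some $q_{t'}$ in every $g$ consecutive stages & $2g-1$ & impossible\\
$\mu_t$ at all even stages, or at all odd stages & $H$ & impossible\\
$q_t$ at all even stages, or at all odd stages & $H$ & impossible\\\bottomrule
\end{tabular}
\caption{The cost of several robustness guarantees with $H\ge2$ stages. With known behavior policy $\pi^b$, the minimax error scales as $C^m/n$ up to polynomial factors in $H$ (Theorem~\ref{thm:known}). ``Impossible'' means that no estimator is uniformly consistent (Theorem~\ref{thm:unknown}). The fourth row assumes $2\le g\le H/3$.}
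\label{tab:summary}
\end{table}

In this paper, we answer this question for every guarantee that can be expressed by listing which nuisances are correct at which stages. When the behavior policy is known, the cost of a guarantee is governed by one integer, which we call its width. When it is unknown, a guarantee is either attainable at the parametric rate or not attainable at all. Table~\ref{tab:summary} gives examples. They show that the number of correct nuisances says little about the cost. Stagewise double robustness assumes that half of them are correct, and it requires exponentially many trajectories even when all marginal state density ratios are at most $2$. In contrast, if each nuisance fails independently with any fixed probability below one, polynomially many trajectories suffice.

The rest of this section sets up the problem and reviews related work. Section~\ref{sec:bounds} states the minimax bounds. Section~\ref{sec:est} constructs estimators attaining them and identifies the exact robustness of DRL. Section~\ref{sec:examples} treats particular guarantees. Proofs are in Appendix~\ref{app:proofs}.

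\subsection{Problem Setup}

We consider a time-varying MDP with stages $\cT=\{0,\dots,T\}$ and put $H=T+1$. State and action spaces are finite but arbitrarily large. Given $(s_t,a_t)$, the pair $(r_t,s_{t+1})$ is drawn from a stage-dependent kernel, as in \citet[Section~3.1]{review}. We observe $n$ independent trajectories under a Markov behavior policy $\pi^b$ and wish to estimate $\rho=\E_{\pi^e}[\sum_{t=0}^Tr_t]$ for a known Markov target policy $\pi^e$. Expectations without a subscript are under $\pi^b$, and $\E_n$ is the sample average.

The $q$- and value functions of $\pi^e$ are $q_t(s_t,a_t)$ and $v_t(s_t)$, with $v_H=0$. Let $w_t(s_t)$ be the ratio of the marginal probabilities of $s_t$ under $\pi^e$ and $\pi^b$, and let
\[
\eta_t=\frac{\pi^e_t(a_t\mid s_t)}{\pi^b_t(a_t\mid s_t)},\qquad \mu_t=w_t\eta_t,\qquad \eta_{i:k}=\prod_{t=i}^k\eta_t,
\]
where an empty product is $1$.

We are also given \emph{candidates} $\mu_t^\dagger$ and $q_t^\dagger$. These are fixed functions, which play the role of the limits of nuisance estimators. We put $v_t^\dagger(s)=\sum_a\pi^e_t(a\mid s)q_t^\dagger(s,a)$ and $v_H^\dagger=0$. Following \citet{ku}, $\cm_2$ denotes the model with unknown behavior policy and $\cm_{2b}$ the model with known behavior policy. In $\cm_{2b}$, the candidate ratios have the form $\mu_t^\dagger=w_t^\dagger\eta_t$ with $w_0^\dagger=w_0=1$.

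Throughout, we fix $C\ge2$ and $W\ge2$ and assume the following.

\begin{assumption}[Overlap]\label{asm:overlap}
For all $t$, $\pi^e_t\le C\pi_t^b$ and $w_t\le W$.
\end{assumption}

\begin{assumption}[Bounded returns and candidates]\label{asm:bdd}
We have $\sum_t|r_t|\le1$, $|q_t^\dagger|\le1$, and $0\le\mu_t^\dagger\le CW$. In $\cm_{2b}$, also $0\le w_t^\dagger\le W$.
\end{assumption}

Rewards in $[0,R_{\max}]$ are covered after division by $HR_{\max}$. Our examples use signed rewards for convenience, and adding constants makes them nonnegative.

\subsection{Summary of the Minimax Framework}

A \emph{pattern} is a pair $\omega=(A,B)$ of subsets of $\cT$. An \emph{instance} consists of an MDP, two policies, and candidates satisfying Assumptions~\ref{asm:overlap} and~\ref{asm:bdd}. It \emph{conforms} to $\omega$ if, almost surely,
\[
\mu_t^\dagger=\mu_t\quad(t\in A),\qquad q_t^\dagger=q_t\quad(t\in B).
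\]
The other candidates may be right or wrong. We write $\bar A=A\cup\{0\}$ and $\bar B=B\cup\{H\}$.

A robustness guarantee is a nonempty family $\cF$ of patterns. Its minimax risk is
\[
R_n(\cF;\cm)=\inf_{\hat\rho}\ \sup\ \E[(\hat\rho-\rho)^2],\qquad \cm\in\{\cm_2,\cm_{2b}\},
\]
where the supremum is over all instances conforming to some pattern in $\cF$. The estimator sees the complete trajectories, the state and action spaces, $\pi^e$, the candidates and, in $\cm_{2b}$, also $\pi^b$. It knows $\cF$ but not which pattern holds.

Uniformity over state spaces is what makes the question meaningful. In a fixed finite MDP, the model-based plug-in estimator is consistent without any candidates. The risk $R_n$ instead measures what the candidates alone can guarantee, which is also the sense in which DRL is doubly robust.

\subsection{Summary of Literature on Robust OPE}

Robustness across stages has been studied mainly in longitudinal causal inference. The estimator of \citet{bang} is consistent if the treatment models are right before some time and the outcome models are right from then on \citep{molina}. \citet{luedtke} and \citet{rotnitzky} study estimators that need only one correct model at each time. These are the closest precedents for our question. Their treatment models concern the one-step ratios $\eta_t$, which are multiplied over the horizon. Our results show that this form of robustness does not carry over to the marginalized ratios $\mu_t$.

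In MDPs, \citet{uhj} and \citet{jh} study function classes for ratios and values. The max-min intervals of \citet{jh} are valid when either class is well specified and collapse to a point when both are. \citet{bellman} study selection among fitted candidates on validation data. Multi-step combinations of importance sampling with value functions go back at least to \citet{thomas}, and combinations with marginalized ratios are studied by \citet{sope}. Our estimators are assembled from such multi-step moments. Aggregating estimators designed for pairs of models is an established device for functionals on unions of convex sets \citep{cailow,jn}.

On the side of lower bounds, hiding structure in a large, randomly labeled state space is the method of \citet{rr}, and in offline reinforcement learning of \citet{foster} and \citet{jia}. The last of these proves exponential hardness of OPE from trajectories under coverage and value realizability. Related lower bounds hold under partial observability \citep{huwager,jajoo}. We use the same hiding device. The new step is to build indistinguishable MDPs in which two arbitrarily prescribed sets of nuisances are exactly correct. We know of no earlier work that determines the cost of stage-dependent guarantees for $(\mu_t,q_t)$.

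\section{Minimax Bounds for Robust Off-Policy Evaluation}\label{sec:bounds}

In this section, we characterize $R_n(\cF;\cm)$ for every family $\cF$, first in $\cm_{2b}$ and then in $\cm_2$.

\subsection{Minimax Risk with a Known Behavior Policy}

Consider the bipartite graph with vertices $\vw_0,\dots,\vw_T$ and $\vq_0,\dots,\vq_H$. For $i\le j$, an edge $(i,j)$ of \emph{length} $j-i$ joins $\vw_i$ to $\vq_j$. A pattern $(A,B)$ \emph{covers} this edge if $i\in\bar A$ or $j\in\bar B$.

\begin{definition}[Routes and width]\label{def:width}
A \emph{route} for $\omega=(A,B)$ and $\omega'=(A',B')$ is a simple path from $\vw_0$ to some $\vq_j$ with $j\in\bar B\cap\bar B'$, all of whose edges are covered by both patterns. Let $m(\omega,\omega')$ be the minimum, over routes, of the length of the longest edge. The \emph{width} of $\cF$ is
\[
m(\cF)=\max_{\omega,\omega'\in\cF}m(\omega,\omega'),
\]
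where $\omega=\omega'$ is allowed.
\end{definition}

The single edge $(0,H)$ is always a route, so $0\le m(\cF)\le H$.

\begin{theorem}[Minimax risk under $\cm_{2b}$]\label{thm:known}
For every family $\cF$ and every $n\ge1$,
\[
\frac1{800}\min\left\{\frac1{H^4},\ \frac{C^{m(\cF)}}{H^2n}\right\}\ \le\ R_n(\cF;\cm_{2b})\ \le\ \min\left\{1,\ \frac{24W^2H^2C^{m(\cF)}}{n}\right\}.
\]
The lower bound holds already with two actions, a deterministic target policy, a state-independent behavior policy, and $w_t\le2$.
\end{theorem}

Thus, for fixed $C$ and $W$, a sequence of guarantees has sample complexity polynomial in $H$ and the inverse accuracy if and only if its width is $O(\log H)$.

\begin{remark}
The two bounds come from the two sides of a path--cut alternative. A route yields an estimator that is unbiased under both patterns and multiplies at most $m$ one-step ratios together. If there is no route with edges shorter than $m$, then there is a cut. From the cut we construct two MDPs with different values, whose visible laws are at $\chi^2$-distance of order at most $C^{-m}$.
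\end{remark}

\begin{remark}\label{rem:parity}
The last two rows of Table~\ref{tab:summary} follow directly from Definition~\ref{def:width}. In either row, the only edges covered by both patterns have $i=0$ or $j=H$, so the only route is $(0,H)$. If the two assumptions are made together, the width drops to at most $3$ (Theorem~\ref{thm:sparse} with $g=2$).
\end{remark}

\subsection{Minimax Risk with an Unknown Behavior Policy}

In $\cm_2$, products of one-step ratios are unavailable, and the trade-off becomes a dichotomy. Say that $(A,B)$ is \emph{safe before $N$} if
\begin{equation}\label{eq:safe}
t\in A\quad\text{or}\quad\{t,t+1\}\subseteq\bar B\qquad\text{for every }0\le t<N.
\end{equation}
Two patterns are \emph{compatible} if both are safe before $N(\omega,\omega')=\min(\bar B\cap\bar B')$.

\begin{theorem}[Minimax risk under $\cm_2$]\label{thm:unknown}
Let $C\ge4$. If all pairs $\omega,\omega'\in\cF$, including equal pairs, are compatible, then
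\[
R_n(\cF;\cm_2)\le16C^2W^2H^2/n .
\]
Otherwise, $R_n(\cF;\cm_2)\ge1/400$ for every $n$.
\end{theorem}

\begin{remark}
\citet{ku} take $r_t$ and $s_{t+1}$ to be conditionally independent given $(s_t,a_t)$. Our upper bounds include that case. The lower bounds in Theorems~\ref{thm:known} and~\ref{thm:unknown} use general joint kernels. Those for stagewise double robustness in Theorem~\ref{thm:stage} hold under conditional independence as well.
\end{remark}

\section{Robust Estimation Using Routes}\label{sec:est}

We now construct the estimators that attain the upper bounds.

\subsection{The Route Estimator for $\cm_{2b}$}

To each edge $(i,j)$, attach the statistic
\[
Z_{ij}=w_i^\dagger(s_i)\left(\sum_{k=i}^{j-1}\eta_{i:k}\,r_k+\eta_{i:j-1}\,v_j^\dagger(s_j)\right).
\]

\begin{lemma}[Edge moments]\label{lem:edge}
Let $\alpha_i=\E[w_i^\dagger v_i]$ and $\beta_j=\E_{\pi^e}[v_j^\dagger-v_j]$. Then
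\begin{equation}\label{eq:edge}
\E[Z_{ij}]=\alpha_i+\beta_j+\E\big[(w_i^\dagger-w_i)\,\eta_{i:j-1}\,(v_j^\dagger-v_j)\big],\qquad \E[Z_{ij}^2]\le6W^2C^{j-i}.
\end{equation}
\end{lemma}

Suppose the instance conforms to $(A,B)$. Then $\E[Z_{ij}]=\alpha_i+\beta_j$ on every covered edge. Moreover, $\alpha_0=\rho$, and $\beta_j=0$ for $j\in\bar B$. An alternating sum along a route therefore telescopes to $\rho$. The route estimator for $\cF$ is computed as follows.

\begin{enumerate}
\item For each edge of length at most $m(\cF)$, compute $\hat z_{ij}=\E_n[Z_{ij}]$.
\item For each $\omega,\omega'\in\cF$, choose a route $\vw_{i_0},\vq_{j_0},\vw_{i_1},\dots,\vw_{i_L},\vq_{j_L}$ using only such edges, and let
\[
\hat\rho(\omega,\omega')=\hat z_{i_0j_0}+\sum_{l=1}^L\big(\hat z_{i_lj_l}-\hat z_{i_lj_{l-1}}\big).
\]
\item Return $\hat\rho_\cF=\max_{\omega\in\cF}\min_{\omega'\in\cF}\hat\rho(\omega,\omega')$.
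\end{enumerate}

The routes $(0,0)$ and $(0,H)$ give the direct method and per-decision importance sampling. The route $\vw_0,\vq_1,\vw_1,\dots,\vw_T,\vq_H$ gives a statistic with the same mean as DRL. For a large family, Step~3 need not be computationally efficient, but Section~\ref{sec:sparse} gives an important case where a linear program can replace it.

\begin{remark}[Estimated nuisances]
The candidates may be fitted on an independent fold and be only approximately correct. Suppose that, for some $(A,B)\in\cF$, we have $\|w_i^\dagger-w_i\|_2\le\epsilon$ on $A$ and $\|v_j^\dagger-v_j\|_2\le\epsilon$ on $B$. By Cauchy--Schwarz, the product term in \eqref{eq:edge} is at most $WC^{(j-i)/2}\epsilon$ in absolute value on covered edges, and $|\beta_j|\le W\epsilon$ on $\bar B$. The bound on the root mean squared error of $\hat\rho_\cF$ thus increases by at most $2HWC^{m(\cF)/2}\epsilon$. The misspecified nuisance estimators need not converge to anything.
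\end{remark}

\subsection{The Exact Robustness of Double Reinforcement Learning}

For $0\le N\le H$, define
\[
\Phi_N=v_0^\dagger+\sum_{t<N}\mu_t^\dagger\big(r_t+v_{t+1}^\dagger-q_t^\dagger\big).
\]
DRL with the candidates plugged in is $\E_n[\Phi_H]$. Its bias has the usual product form.

\begin{lemma}[Bias of truncated DRL]\label{lem:drl}
We have
\[
\E[\Phi_N]-\rho=\E_{\pi^e}[v_N^\dagger-v_N]+\sum_{t<N}\E\Big[(\mu_t^\dagger-\mu_t)\big\{(v_{t+1}^\dagger-v_{t+1})-(q_t^\dagger-q_t)\big\}\Big].
\]
\end{lemma}

The upper bound in Theorem~\ref{thm:unknown} is attained by Step~3 above with $\hat\rho(\omega,\omega')=\E_n[\Phi_{N(\omega,\omega')}]$. Lemma~\ref{lem:drl} also shows that DRL is unbiased on
\[
\cF_{\mathrm{DRL}}=\{\omega:\ \omega\text{ is safe before }H\}.
\]
A pattern is compatible with $(\cT,\emptyset)$ exactly when it lies in this family. Theorem~\ref{thm:unknown} therefore gives the following.

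\begin{corollary}[Maximal robustness of DRL under $\cm_2$]\label{cor:max}
Let $C\ge4$, and suppose $\cF$ contains the pattern $(\cT,\emptyset)$ in which all ratios are correct. Then $R_n(\cF;\cm_2)\to0$ if and only if $\cF\subseteq\cF_{\mathrm{DRL}}$.
\end{corollary}

\begin{remark}[DRL is not stagewise doubly robust]\label{rem:counter}
In Lemma~\ref{lem:drl}, an error in $\mu_t$ multiplies the error in $v_{t+1}$ as well as the error in $q_t$. For example, let $T=1$, let $\pi^b$ be uniform on $\{0,1\}$, and let $\pi^e$ always play $1$. Take $r_0=0$ and $r_1=s_1=a_0$, so that $\rho=1$ and $q_0=a_0$. Use the correct $q_0$ and $\mu_1$ together with $\mu_0^\dagger\equiv1$ and $q_1^\dagger\equiv0$. One nuisance is correct at each stage, but
\[
\E[\Phi_H]=1-\E[a_0]+\E[\mu_1r_1]=3/2 .
\]
Of the $2^H$ patterns that designate exactly one correct nuisance at each stage, only $H+1$ lie in $\cF_{\mathrm{DRL}}$: those in which $A$ is an initial segment. The efficiency results of \citet{ku} and ordinary double robustness are unaffected.
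\end{remark}

\section{The Cost of Particular Guarantees}\label{sec:examples}

We first show that stagewise double robustness cannot be restored at polynomial cost. We then show that, with a known behavior policy, robustness can be extended far beyond DRL in a different direction.

\subsection{One Correct Nuisance at Each Stage}

Let $\cF_{\mathrm{stage}}=\{(A,B):A\cup B=\cT\}$. For this family, we can remove the polynomial factors from Theorem~\ref{thm:known}.

\begin{theorem}[Stagewise double robustness]\label{thm:stage}
Let $H\ge2$ and $J=\lceil H/2\rceil$. Then $m(\cF_{\mathrm{stage}})=J$ and
\[
\frac1{3584}\min\left\{1,\frac{C^J}{n}\right\}\le R_n(\cF_{\mathrm{stage}};\cm_{2b})\le54W^2\min\left\{1,\frac{C^J}{n}\right\}.
\]
If $C\ge4$, then $R_n(\cF_{\mathrm{stage}};\cm_2)\ge1/400$ for all $n$. Both lower bounds hold even if $r_t$ and $s_{t+1}$ are required to be conditionally independent given $(s_t,a_t)$.
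\end{theorem}

\begin{remark}
The upper bound is attained by $\E_n[Z_{0J}-Z_{JJ}+Z_{JH}]$, clipped to $[-1,1]$. This estimator uses the candidates only at the middle stage and uses importance sampling on either side. In the worst case, one correct nuisance at every stage is therefore worth no more than one correct nuisance at the middle stage.
\end{remark}

\subsection{Few Correct Nuisances at Unknown Stages}\label{sec:sparse}

Let $\cF_g$ consist of the patterns for which every $g$ consecutive stages meet both $A$ and $B$. Only about a $1/g$ fraction of the candidates then needs to be correct.

For $0\le t\le T$, let $u_t$ be a probability vector on $\{\max(0,t-g+1),\dots,t\}$. For $1\le t\le H$, let $u'_t$ be a probability vector on $\{t,\dots,\min(H,t+g-1)\}$. In the spirit of \citet{jh}, define
\[
\hat L(u,u')=\sum_{t=0}^T\sum_{i,j}u_t(i)u'_{t+1}(j)\hat z_{ij}-\sum_{t=1}^T\sum_{i,j}u_t(i)u'_t(j)\hat z_{ij},\qquad \hat\rho_g=\max_u\min_{u'}\hat L(u,u').
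\]
The inner minimum separates over $t$, so $\hat\rho_g$ is the value of a linear program with $O(Hg)$ variables and constraints.

\begin{theorem}[Sparse correctness]\label{thm:sparse}
We have $m(\cF_g)\le2g-1$, with equality when $2\le g\le H/3$. In $\cm_{2b}$, every instance conforming to a pattern in $\cF_g$ satisfies
\[
\E[(\hat\rho_g-\rho)^2]\le48W^2H^3C^{2g-1}/n .
\]
\end{theorem}

Finally, suppose the $2H$ nuisance models fail independently with probability $p$, after which an adversary chooses any instance conforming to the resulting pattern. Formally, each stage belongs to $A$ with probability $1-p$ and to $B$ with probability $1-p$, all independently. Let $m_p(H)$ be the smallest width of a family that contains this random pattern with probability at least $0.9$.

\begin{theorem}[Independent failures]\label{thm:random}
If $0<p<1/2$, then $m_p(H)$ is bounded in $H$. If $1/2\le p<1$, then
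\[
m_p(H)=(2+o(1))\frac{\log H}{\log(1/p)}\qquad\text{as }H\to\infty .
\]
\end{theorem}

For $p\ge1/2$, the optimal factor $C^m$ in Theorem~\ref{thm:known} is thus $H^{2\log C/\log(1/p)+o(1)}$, which is polynomial in the horizon for every fixed $p<1$.

\section{Conclusions}

We characterized the minimax cost of every stage-by-stage robustness guarantee for marginalized density ratios and $q$-functions. With an unknown behavior policy, DRL is already as robust as a doubly robust estimator can be, although it is not stagewise doubly robust. With a known behavior policy, a guarantee costs $C$ to the power of its width. This is exponential in the horizon for stagewise double robustness, but polynomial under independent failures, even when most nuisances are wrong. Our general bounds leave a polynomial gap in $H$, which we closed only for the stagewise family.

\appendix

\section{Notation}\label{app:notation}

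A \emph{sign} is a random variable with values in $\{-1,1\}$, so its law is determined by its mean. In all lower bounds, the actions are $\{0,1\}$ and $\pi^e$ always plays $1$.

In the lower bounds for $\cm_{2b}$, the policy $\pi^b$ plays $1$ with probability $1/C$ in every state. We write $\mathbf a=(a_0,\dots,a_T)$ and
\[
\xi(a)=\frac{Ca-1}{C-1},\qquad \xi_t=\xi(a_t),\qquad \psi_{k,l}=\xi_k\,a_{k+1}\cdots a_{l-1}\quad(k<l),\qquad\psi_{l,l}=0 .
\]
Then $|\xi|\le1$, $\xi(1)=1$, $\E[\xi_t]=0$, and $\E[\xi_t^2]=1/(C-1)$. Since the actions are independent,
\begin{equation}\label{eq:psi}
\E[\psi_{k,l}^2]\le2C^{-(l-k)},\qquad \E[\psi_{k,l}\psi_{k',l}]=0\quad(k\ne k').
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Two-Point Bounds with Hidden States}

The following lemma combines Le Cam's two-point method with random relabeling of states. It lets us treat part of the state as hidden, although the estimator sees the whole state.

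\begin{lemma}\label{lem:hide}
Consider two instances, each conforming to a pattern in $\cF$, whose values differ by $\Delta$. Suppose they share their state and action spaces, target policy and candidates and, in $\cm_{2b}$, their behavior policy. Suppose these shared policies and candidates depend on $s_t$ only through a function $o_t(s_t)$. Let $Q^0,Q^1$ be the laws of the visible record $(o_t(s_t),a_t,r_t)_{t\in\cT}$. Then
\[
R_n(\cF;\cm)\ge\frac{\Delta^2}4\left(1-\sqrt{n\chi^2(Q^1\|Q^0)/2}\right).
\]
In particular, $R_n(\cF;\cm)\ge\Delta^2/8$ if $n\chi^2(Q^1\|Q^0)\le1/2$.
\end{lemma}

\begin{proof}
Replace each state space $\mathcal S_t$ by $\mathcal S_t\times\{1,\dots,K\}$ and set $o_t(s,k)=o_t(s)$. Let $\varphi_t$ be a permutation of this space that preserves $o_t$. From either instance, form a new one as follows. Whenever the original process is in $s_t$, the new process is in $\varphi_t(s_t,k_t)$, where $k_t$ is an independent uniform index.

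This is an MDP with the same value. Its ratios and $q$-functions at $\varphi_t(s,k)$ are the original ones at $s$. With the same functions of $o_t$ as candidates, it satisfies our assumptions and conforms to the same pattern. The side information given to the estimator depends neither on the permutations nor on which instance was used.

Draw the $\varphi_t$ independently and uniformly among permutations preserving $o_t$. With probability at least $1-Hn^2/K$, at each stage the $n$ trajectories have distinct indices $k_t$. This event is independent of the original trajectories. On it, conditionally on those trajectories, the observed states are sampled uniformly without replacement from the appropriate level sets of $o_t$. The data are therefore obtained from the visible records by a randomization common to both instances. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the two mixture laws $\bar P^0,\bar P^1$ of the sample satisfy
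\[
\mathrm{TV}(\bar P^0,\bar P^1)\le\sqrt{n\chi^2(Q^1\|Q^0)/2}+Hn^2/K .
\]
If $\rho^0,\rho^1$ are the two values, then $(\hat\rho-\rho^0)^2+(\hat\rho-\rho^1)^2\ge\Delta^2/2$. Integrating against $\min(\bar P^0,\bar P^1)$ shows that the average of the two mixture risks is at least $\Delta^2(1-\mathrm{TV})/4$. Let $K\to\infty$.
\end{proof}

\subsection{Proofs for Sections~\ref{sec:bounds} and~\ref{sec:est}}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
By change of measure,
\[
\E\Big[\sum_{k=i}^{j-1}\eta_{i:k}r_k+\eta_{i:j-1}v_j\ \Big|\ s_i\Big]=v_i,\qquad \E[w_i\eta_{i:j-1}(v_j^\dagger-v_j)]=\beta_j .
\]
These give the mean. Next, $\E[\eta_{i:k}^2\mid s_i]\le C^{k-i+1}\E[\eta_{i:k}\mid s_i]=C^{k-i+1}$. Since $\sum_k r_k^2\le1$, Cauchy--Schwarz gives
\[
\E\Big[\Big(\sum_{k=i}^{j-1}\eta_{i:k}r_k\Big)^2\Big]\le\sum_{k=i}^{j-1}C^{k-i+1}\le2C^{j-i}.
\]
Hence $\E[Z_{ij}^2]\le W^2(\sqrt2+1)^2C^{j-i}\le6W^2C^{j-i}$.
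\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Write $m=m(\cF)$.

\medskip\noindent\textbf{Upper bound.}
The estimator $0$ has risk at most $1$. Let $\mathcal E_m^2=\sum_{j-i\le m}(\hat z_{ij}-\E[Z_{ij}])^2$, where the sum is over edges. There are at most $H$ edges of each length, so Lemma~\ref{lem:edge} gives
\begin{equation}\label{eq:noise}
\E[\mathcal E_m^2]\le12W^2HC^m/n .
\end{equation}
Suppose the instance conforms to $\omega^*\in\cF$. If $\omega=\omega^*$ or $\omega'=\omega^*$, then the mean of $\hat\rho(\omega,\omega')$ telescopes to $\alpha_0+\beta_{j_L}=\rho$. A route has fewer than $2H$ edges, all distinct, so all these estimates lie within $\sqrt{2H}\,\mathcal E_m$ of $\rho$. Since
\begin{equation}\label{eq:sandwich}
\min_{\omega'}\hat\rho(\omega^*,\omega')\le\hat\rho_\cF\le\max_\omega\hat\rho(\omega,\omega^*),
\end{equation}
the same holds for $\hat\rho_\cF$. Now apply \eqref{eq:noise}.

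\medskip\noindent\textbf{Lower bound for $m=0$.}
Let $s_0$ be a visible sign with mean $0$ or $(2n)^{-1/2}$, and let $r_0=s_0$. Let later states be constant and later rewards be zero. The two MDPs have the same nuisances, which we take as candidates. Lemma~\ref{lem:hide} gives $R_n\ge1/(16n)$, which suffices. From now on, $m\ge1$.

\medskip\noindent\textbf{A family of MDPs.}
Fix a pattern $(A,B)$, a number $0<\theta\le1/10$, and a vector $b\in[-1,1]^H$. Fix also numbers $f_{ij}\in[-1,1]$ that vanish except on edges not covered by $(A,B)$. Such edges satisfy $1\le i\le j\le T$.

The states are an absorbing state $\bot$ with reward zero, and pairs $(\ell,y)\in\cT\times\{-1,1\}$. The initial state is uniform over the pairs. Define
\[
\bar y_t(\ell,y,a)=\begin{cases}
0&\ell\in\bar A\text{ or }t<\ell-1,\\
-\xi(a)&\ell\notin\bar A,\ t=\ell-1,\\
(\xi(a)+ay)/2&\ell\notin\bar A,\ t=\ell,\\
ay&\ell\notin\bar A,\ t>\ell,
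\end{cases}
\qquad
c_t(\ell)=\begin{cases}
0&t<\ell,\\
\theta f_{\ell t}&t=\ell,\\
2\theta f_{\ell t}&t>\ell,
\end{cases}
\]
and
\[
\bar r_t(\ell,y,a)=\frac\theta Hb_t\xi(a)+c_t(\ell)\,ay-c_{t+1}(\ell)\,\bar y_t(\ell,y,a).
\]
Note that $c_0=c_H=0$, $|\bar y_t|\le1$, and $|\bar r_t|\le5\theta\le1/2$.

From $(\ell,y)$ at stage $t$, the process stops with probability $1/(H-t)$. In that case, the reward is a sign with mean $\bar r_t$ and the next state is $\bot$. Otherwise, the reward is zero and the next state is $(\ell,y')$, where $y'$ is a sign with mean $\bar y_t$. The stopping stage $t^*$ is thus uniform on $\cT$ and independent of $(\ell,\mathbf a)$, and $\sum_t|r_t|=1$. The function $o_t$ records only whether the state is $\bot$.

\medskip\noindent\textbf{Its nuisances.}
Condition on $\ell$ and on not having stopped. Under $\pi^b$, induction shows that $y_t$ has mean zero for all $t$. Under $\pi^e$, its mean is $-1$ if $t=\ell\notin\bar A$ and zero otherwise. Hence $w_t(\bot)=1$ and
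\[
w_t(\ell,y)=1-y\,\ind[t=\ell\notin\bar A].
\]
In particular, $w_t\le2$, and $w_t\equiv1$ for $t\in\bar A$.

The Bellman equation reads $(H-t)q_t=\bar r_t+(H-t-1)\E[v_{t+1}(\ell,y')\mid \ell,y,a]$. Backward induction gives
\begin{equation}\label{eq:q}
(H-t)\,q_t(\ell,y,a)=\frac\theta H\Big(b_t\xi(a)+\sum_{k>t}b_k\Big)+c_t(\ell)\,ay,\qquad \rho=\frac\theta{H^2}\sum_{k=0}^Tb_k .
\end{equation}
For $t\in B$, we have $c_t\equiv0$, so $q_t$ depends on the state only through $o_t$.

\medskip\noindent\textbf{Its visible law.}
The visible record is equivalent to $(\mathbf a,t^*,r_{t^*})$. Let $\ell\notin\bar A$. Given $\mathbf a$, $\ell$ and $t^*\ge t$, the mean of $y_t$ is $\psi_{\ell,t}-\psi_{\ell-1,t}$ for $t=\ell$, and half of this expression for $t>\ell$. Averaging over $\ell$, we obtain
\begin{equation}\label{eq:visible}
\begin{gathered}
\E[r_t\mid\mathbf a,t^*=t]=\frac\theta H\big\{b_t\xi_t+a_th_t(f)-h_{t+1}(f)\big\},\\
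\text{where}\quad h_j(f)=\sum_{i=1}^jf_{ij}(\psi_{i,j}-\psi_{i-1,j}).
\end{gathered}
\end{equation}
Here $h_0=h_H=0$. The visible law is determined by \eqref{eq:visible}, which is linear in $(b,f)$.

\medskip\noindent\textbf{The cut.}
Choose $\omega=(A,B)$ and $\omega'=(A',B')$ in $\cF$ with $m(\omega,\omega')=m$. Let $S$ be the set of vertices reachable from $\vw_0$ along edges of length less than $m$ that are covered by both patterns. By the definition of $m$, we have $\vq_j\notin S$ for $j\in\bar B\cap\bar B'$. Put $\sigma_i=\ind[\vw_i\in S]$, $\sigma_H=0$, and $\tau_j=\ind[\vq_j\in S]$. Define
\[
d_k=\sigma_k-\sigma_{k+1},\qquad D_{ij}=(\sigma_i-\tau_j)\,\ind[j-i<m]\quad(0\le i\le j\le H).
\]
Then $\sum_kd_k=1$, and $D$ vanishes on every edge covered by both patterns. In particular, $D_{0j}=D_{iH}=0$ for all $i,j$.

We claim that
\begin{equation}\label{eq:common}
t\in B\cap B'\quad\Longrightarrow\quad d_k=0\text{ for all }k\ge t .
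\end{equation}
Indeed, $t\ge1$, because $\vq_0\in S$. Suppose $S$ contains a vertex with index at least $t$, and consider the first such vertex on a path from $\vw_0$. A step from a $\vq$-vertex to a $\vw$-vertex never increases the index. So this vertex is some $\vq_j$, reached from some $\vw_i\in S$ with $i<t\le j$ and $j-i<m$. The edge $(i,t)$ then has length less than $m$ and is covered by both patterns. This puts $\vq_t$ in $S$, a contradiction. Hence $\sigma_k=0$ for $k\ge t$, proving \eqref{eq:common}.

\medskip\noindent\textbf{The two instances.}
Let $f$ equal $D$ on the edges not covered by $\omega$ and zero elsewhere, and let $f'=f-D$. Then $f'$ is supported on edges not covered by $\omega'$. Construct the first MDP from $(\omega,\,b=d,\,f)$ and the second from $(\omega',\,b=0,\,f')$.

As candidates, take $w_t^\dagger\equiv1$. Let $q_t^\dagger$ be the $q$-function of the first MDP for $t\in B$, and zero for $t\notin B$. The first instance conforms to $\omega$. In the second MDP, $q_t\equiv0$ for $t\in B'$ by \eqref{eq:q}. For such $t$ we also have $q_t^\dagger\equiv0$, either by definition or by \eqref{eq:q} and \eqref{eq:common}. So the second instance conforms to $\omega'$. The values differ by $\Delta=\theta/H^2$.

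\medskip\noindent\textbf{Their distance.}
Put $e_{kj}=D_{kj}-D_{k+1,j}$ for $k<j$, and $e_{kk}=d_k$. Since $D_{0j}=\psi_{j,j}=0$, summation by parts gives $h_j(D)=\sum_{k<j}e_{kj}\psi_{k,j}$. Also, $\xi_t=\psi_{t,t+1}$, and $a_t\psi_{k,t}=\psi_{k,t+1}$ for $k<t$. The difference between the two conditional means in \eqref{eq:visible} is therefore
\[
\delta_t(\mathbf a)=\frac\theta H\sum_{k=0}^t(e_{kt}-e_{k,t+1})\,\psi_{k,t+1}.
\]
By the definition of $D$,
\[
e_{kj}=\begin{cases}d_k&j-k<m,\\ \tau_j-\sigma_{k+1}&j-k=m,\\ 0&j-k>m.\end{cases}
\]
Thus at most two terms of $\delta_t$ are nonzero. The term with $t+1-k=m$ has coefficient $\sigma_k-\tau_{t+1}$, and the term with $t+1-k=m+1$ has coefficient $\tau_t-\sigma_{k+1}$. Both coefficients lie in $[-1,1]$, so \eqref{eq:psi} yields
\[
\E[\delta_t^2]\le3\theta^2C^{-m}/H^2 .
\]
The $\chi^2$-divergence between signs with means $x$ and $x'$ is $(x-x')^2/(1-x'^2)$, and our means lie in $[-1/2,1/2]$. The visible laws therefore have divergence at most $4\theta^2C^{-m}/H^2$.

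Take $\theta^2=\min\{1/100,\ H^2C^m/(8n)\}$. Lemma~\ref{lem:hide} gives
\[
R_n(\cF;\cm_{2b})\ge\frac{\theta^2}{8H^4}=\min\left\{\frac1{800H^4},\ \frac{C^m}{64H^2n}\right\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drl}]
If $\mu_t^\dagger$ is replaced by $\mu_t$ for all $t$, the mean of $\Phi_N$ telescopes to
\[
\E_{\pi^e}\Big[\sum_{t<N}r_t+v_N^\dagger\Big]=\rho+\E_{\pi^e}[v_N^\dagger-v_N].
\]
The remainder is $\sum_{t<N}\E[(\mu_t^\dagger-\mu_t)(r_t+v_{t+1}^\dagger-q_t^\dagger)]$. Now use $\E[r_t+v_{t+1}-q_t\mid s_t,a_t]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
\textbf{Upper bound.}
Suppose the instance conforms to one of two compatible patterns, and let $N=N(\omega,\omega')$. Then $\E[\Phi_N]=\rho$ by \eqref{eq:safe} and Lemma~\ref{lem:drl}. By \eqref{eq:sandwich}, the max-min estimator has error at most $\max_N|(\E_n-\E)\Phi_N|$. This is bounded by the sum of the absolute sampling errors of the $H+1$ summands of $\Phi_H$. The first summand is bounded by $1$ and the others by $3CW$. The root mean squared error is thus at most $(1+3CWH)/\sqrt n\le4CWH/\sqrt n$.

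\medskip\noindent\textbf{Lower bound.}
Take an incompatible pair. Exchanging the patterns if necessary, there are $t<N=N(\omega,\omega')$ and $j\in\{t,t+1\}$ with $t\notin A$ and $j\notin\bar B$. Since $N\in\bar B$, we have $j<N$.

The states are signs $y_k$, and $o_k$ is constant. Unless specified otherwise, states are fresh uniform signs, actions are uniform, and rewards are zero. In the first instance, set
\[
\pi_t^b(1\mid y)=(2+y)/4 .
\]
Then $a_t$ is uniform and $\E[y_t\mid a_t=1]=1/2$.

\emph{Case $j=t$.} Let $r_t$ be a sign with mean $a_t(1-2y_t)/4$. Given either value of $a_t$, it is uniform. The value is $\rho=1/4$, and $q_k\equiv1/4$ for $k<t$.

\emph{Case $j=t+1$.} Let $\theta=1/5$. The rewards are $r_t=\varepsilon/2$ and $r_{t+1}=\varepsilon'/2$ for signs $\varepsilon,\varepsilon'$. Given $(y_t,a_t)$, draw $(\varepsilon,y_{t+1})$ with probabilities
\[
\begin{cases}
\big\{1+\theta(1-2y_t)\varepsilon+2\theta y_ty_{t+1}\big\}/4&a_t=1,\\
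\big\{1+\theta y_{t+1}\big\}/4&a_t=0.
\end{cases}
\]
These are nonnegative because $5\theta\le1$. Set $\pi_{t+1}^b(1\mid y)=1/\{2(1+\theta y)\}$, and let $\varepsilon'$ have mean $a_{t+1}y_{t+1}$.

Under $\pi^b$, given either value of $a_t$, the pair $(\varepsilon,y_{t+1})$ has law $(1+\theta y_{t+1})/4$. So $a_t$, $\varepsilon$ and $y_{t+1}$ are independent, and the first two are uniform. Moreover, $\Pr(y_{t+1}=y,\,a_{t+1}=1)=1/4$ for both $y$. Hence $a_{t+1}$ and $\varepsilon'$ are also independent and uniform. Under $\pi^e$, the pair $(\varepsilon,y_{t+1})$ has law $(1+\theta\varepsilon)/4$. So $y_{t+1}$ is uniform, and $\mu_{t+1}=2a_{t+1}$. Finally, $v_{t+1}(y)=y/2$, which gives $q_t\equiv\theta/2$ for both actions. Thus $q_k\equiv\rho=1/10$ for $k\le t$.

In both cases, $\eta_k\le4$ and $w_k\le2$ for all $k$. Also, $\mu_k=2a_k$ for $k\ne t$, the function $q_k$ is constant for $k\ne j$, and $q_k\equiv0$ for $k>j$. All visible actions and reward signs are independent and uniform.

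In the second instance, draw these actions and reward signs uniformly, independently of the states. It has the same visible law, $\mu_k=2a_k$ and $q_k\equiv0$ for all $k$, and value zero.

Take $\mu_k^\dagger=2a_k$. Let $q_k^\dagger$ be the first instance's $q_k$ for $k\in B$, and zero otherwise. The first instance conforms to $\omega$. Every $k\in B\cap B'$ satisfies $k\ge N>j$, so the second conforms to $\omega'$. Lemma~\ref{lem:hide}, with $\chi^2=0$ and $\Delta\ge1/10$, gives $R_n\ge1/400$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:examples}}

\begin{proof}[Proof of Theorem~\ref{thm:stage}]
\textbf{Width and upper bound.}
Every stagewise pattern covers $(0,J)$, $(J,J)$ and $(J,H)$. So the width is at most $J$, and $Z_{0J}-Z_{JJ}+Z_{JH}$ is unbiased. By Lemma~\ref{lem:edge}, its second moment is at most $54W^2C^J$. Together with the estimator $0$, this gives the upper bound.

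Let $I=\{0,\dots,J-1\}$, $\omega=(I,\cT\setminus I)$, and $\omega'=(\cT\setminus I,I)$. A route for this pair must end at $\vq_H$, so it contains an edge with $i<J\le j$. The pattern $\omega'$ covers such an edge only if $i=0$ or $j=H$. Its length is thus at least $\min(J,H-J+1)=J$.

\medskip\noindent\textbf{Lower bound under $\cm_{2b}$.}
Fix $0<\theta\le1/4$. We define an MDP for each $\zeta\in\{0,1\}$. The state is a pair of signs $(x_t,y_t)$, initially uniform, and $o_t=x_t$. Put $\kappa_0=\xi_0$, and $\kappa_t=a_ty_t$ for $t\ge1$.
\begin{enumerate}
\item For $t<J-1$, the sign $x_{t+1}$ is fresh and uniform, and $y_{t+1}$ has mean $\zeta\kappa_t$.
\item The pair $(x_J,y_J)$ has law $\{1+\nu(x_J+y_J)\}/4$, where $\nu=\theta(\xi_{J-1}-\zeta\kappa_{J-1})\in[-1/2,1/2]$.
\item For $J\le t<T$, we set $x_{t+1}=x_t$, and $y_{t+1}$ has mean $a_ty_t$.
\item The only nonzero reward is $r_T$, a sign with mean $(x_T-\zeta a_Ty_T)/4$.
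\end{enumerate}
The candidates are $w_t^\dagger\equiv1$ and $q_t^\dagger=\ind[t\ge J]\,x_t/4$.

Under $\pi^b$, the state is uniform at every stage. This is because $\kappa_t$ and $\nu$ have mean zero, and item~3 preserves the uniform law for either action. Under $\pi^e$, no state has probability above $1/2$. Hence $w_t\le2$.

If $\zeta=0$, then $w_t\equiv1$ for $t<J$ and $q_t=x_t/4$ for $t\ge J$. So the instance conforms to $\omega$, and its value is $\theta/4$.

If $\zeta=1$, then $\kappa_{J-1}=1$ and $\nu=0$ under $\pi^e$. Hence $w_t\equiv1$ for $t\ge J$. Also $v_J=(x_J-y_J)/4$, whose conditional mean given any $(s_{J-1},a_{J-1})$ is zero. Hence $q_t\equiv0$ for $t<J$. So the instance conforms to $\omega'$, and its value is zero.

Apart from independent noise, the visible record is $(\mathbf a,x,r)$, where $x=x_J$ and $r=r_T$. Let $\bar\nu=\theta(\xi_{J-1}-\zeta\psi_{0,J})$. Since $\E[x_Jy_J\mid\mathbf a]=0$, we have
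\[
\E[x\mid\mathbf a]=\bar\nu,\qquad \E[r\mid\mathbf a]=\frac{\bar\nu}4(1-\zeta a_J\cdots a_T),\qquad\E[xr\mid\mathbf a]=\frac14 .
\]
Let $\Lambda_\zeta$ be the density of $(x,r)$ given $\mathbf a$ relative to two uniform signs. Then
\begin{align*}
\Lambda_0&=1+\theta\xi_{J-1}(x+r/4)+xr/4\ \ge\ 7/16,\\
\Lambda_1-\Lambda_0&=-\theta\psi_{0,J}(x+r/4)-\theta(\psi_{J-1,H}-\psi_{0,H})\,r/4 .
\end{align*}
Each $\psi_{k,l}$ here has $l-k\ge J$. By \eqref{eq:psi}, the $L^2$ norm of $\Lambda_1-\Lambda_0$ under the reference law is at most $(7\theta/4)\sqrt{2C^{-J}}$. Therefore $\chi^2\le14\theta^2C^{-J}$. Take $\theta^2=\min\{1,C^J/n\}/28$. Lemma~\ref{lem:hide} gives $R_n\ge\theta^2/128$, as claimed. Conditional independence holds because the only random reward is terminal.

\medskip\noindent\textbf{Lower bound under $\cm_2$.}
Use the two instances from the case $j=t+1$ in the proof of Theorem~\ref{thm:unknown}, with $t=0$. Modify both by storing $\varepsilon$ as a visible coordinate of $s_1$ and paying $r_0=0$ and $r_1=(\varepsilon+\varepsilon')/2$. Conditional independence now holds. The visible laws still agree, and the values still differ by $1/10$.

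In the first instance, $q_0\equiv1/10$, $\mu_1=2a_1(1+\varepsilon/5)$, $w_1\le3/2$, and $\mu_k=2a_k$ for $k\ge2$. In the second, $\mu_0=2a_0$, $q_1=\varepsilon/2$, and $q_k\equiv0$ for $k\ge2$. Take these $\mu$- and $q$-functions as the candidates. They depend only on visible quantities, and the two instances conform to $(\cT\setminus\{0\},\{0\})$ and $(\{0\},\cT\setminus\{0\})$, respectively. Lemma~\ref{lem:hide} completes the proof.
\end{proof}

The two remaining theorems use the following bound on the width.

\begin{lemma}\label{lem:cut}
Let $\omega=(A,B)$ and $\omega'=(A',B')$ satisfy $A\cap A'=B\cap B'=\emptyset$, and let $1\le M\le j_1,j_2\le T$. Suppose that $j-i\ge M$ whenever
\[
i\in\bar A,\ j\in\bar B',\ i<j_1\le j\qquad\text{or}\qquad i\in\bar A',\ j\in\bar B,\ i<j_2\le j .
\]
Then $m(\omega,\omega')\ge M$.
\end{lemma}

\begin{proof}
Let $S$ consist of the following vertices: $\vw_0$ and all $\vq_j$ with $j<M$; all $\vw_i$ with $i\in A$ and $\vq_j$ with $j\in B'$ whose index is below $j_1$; and all $\vw_i$ with $i\in A'$ and $\vq_j$ with $j\in B$ whose index is below $j_2$.

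Consider an edge $(i,j)$ of length less than $M$ covered by both patterns. If $i=0$, both endpoints are in $S$. If $j=H$, the hypothesis shows that neither is. Otherwise, disjointness forces $(i,j)\in A\times B'$ or $(i,j)\in A'\times B$. In the first case, each endpoint is in $S$ exactly when its index is below $j_1$, so by hypothesis both are in $S$ or neither is. The second case is the same with $j_2$.

Thus no such edge leaves $S$. Every route ends at $\vq_H\notin S$, so it contains an edge of length at least $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $(A,B),(A',B')\in\cF_g$. The index set of $u_t$ contains some $i_t\in\bar A$, and that of $u_t'$ contains some $j_t\in\bar B'$. Necessarily $i_0=0$ and $j_H=H$. The walk
\[
\vw_{i_0},\vq_{j_1},\vw_{i_1},\dots,\vw_{i_T},\vq_{j_H}
\]
is covered by both patterns, and its edges have length at most $2g-1$. Removing cycles gives a route, so $m(\cF_g)\le2g-1$.

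Now let the instance conform to $(A,B)$, and let $L=\E[\hat L]$. If every $u_t$ is supported on $\bar A$, then all edges with positive weight are covered. By Lemma~\ref{lem:edge}, $L(u,u')$ then telescopes to $\alpha_0+\beta_H=\rho$ for every $u'$. Likewise, if every $u_t'$ is supported on $\bar B$, then $L(u,u')=\rho$ for every $u$. Hence $\max_u\min_{u'}L=\rho$, and
\[
|\hat\rho_g-\rho|\le\sup_{u,u'}|\hat L-L|\le2H\,\mathcal E_{2g-1}.
\]
The risk bound follows from \eqref{eq:noise}.

For equality of the width, let $A,B,A',B'$ consist of the stages congruent modulo $g$ to $0,0,1,g-1$, respectively. Both patterns lie in $\cF_g$, and $A\cap A'=B\cap B'=\emptyset$ because $g\ge2$. The last element of $\bar A$ below $2g$ is $g$, and the first element of $\bar B'$ from $2g$ on is $3g-1$. The last element of $\bar A'$ below $2g+1$ is $g+1$, and the first element of $\bar B$ from $2g+1$ on is $3g$. Apply Lemma~\ref{lem:cut} with $M=2g-1$ and cut points $2g$ and $2g+1$.
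\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $p<1/2$. By the law of large numbers, there is $L$ depending only on $p$ such that, for $H\ge L$, the set $B$ contains more than half of $\{0,\dots,L-1\}$ with probability at least $0.9$. Any two such sets share a stage $j<L$, and the edge $(0,j)$ is then a route. Hence $m_p(H)\le L$.

Now let $p\ge1/2$. For $g=\lceil\log(20H)/\log(1/p)\rceil$, the random pattern lies outside $\cF_g$ with probability at most $2Hp^g\le0.1$. Theorem~\ref{thm:sparse} gives the upper bound.

For the lower bound, fix $0<\epsilon<1$ and put $g=\lfloor(1-\epsilon)\log H/\log(1/p)\rfloor$. Since $1-p\le1/2$, we can draw disjoint sets $A,A'$, each of which marginally includes stages independently with probability $1-p$. Independently, draw $B,B'$ in the same way. Draw $j_1,j_2$ independently and uniformly from the $K\sim H/g$ multiples of $g$ in $[2g,T-g]$. Then delete
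\[
[j_1-g,j_1)\text{ from }A,\quad[j_1,j_1+g)\text{ from }B',\quad[j_2-g,j_2)\text{ from }A',\quad[j_2,j_2+g)\text{ from }B .
\]
By Lemma~\ref{lem:cut}, the resulting patterns always satisfy $m(\omega,\omega')\ge2g$.

Each set was modified by emptying one of $K$ disjoint blocks, chosen uniformly. The likelihood ratio of its new law to its old law is $X/(Kp^g)$, where $X$ is the number of those blocks that are empty. Under the old law, $X$ is binomial, so this ratio has variance at most $1/(Kp^g)\to0$. The modified sets $A$ and $B$ are independent, as are $A'$ and $B'$. Each of $\omega,\omega'$ is therefore within $o(1)$ in total variation of the original random pattern.

Any family of probability at least $0.9$ thus contains both patterns with probability at least $0.8-o(1)$. For large $H$, its width is at least $2g$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
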